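# Multi-agent bandit search within a constant factor of the optimal time and travel, at high confidence

Claude

*Autonomous unpublished manuscript*

**Abstract:** A team of $d$ agents must use noisy binary readings to find the cells of a known $n$-point metric space whose means exceed a threshold $\theta$, with tolerance $\epsilon$ and error probability $\delta$. The sensing effort that each cell needs is unknown, so the team does not know how many agents to send where. We show that this ignorance costs only a universal constant factor. Given a deadline that some correct policy meets in expectation, our policy finishes within a constant multiple of the deadline and travels at most a constant multiple of the least expected distance of any such policy, with probability at least $1-\delta$. The competing policy may be tailored to the true means. The constant is independent of $n$, $d$, the metric, the starting cells and the speed limit. Without a deadline, we attain the optimal expected economic cost of Thaker, Di Cairano and Vinod (2023) up to a constant on every instance. We assume central coordination, no blocking between agents in transit, $\theta\in[1/4,3/4]$, $\epsilon\le 1/16$ and $\delta\le\min\{1/(8n),\epsilon,10^{-3}\}$.

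*Keywords:* Multi-agent search, Thresholding bandits, Instance optimality, Movement costs, Load balancing

## 1. INTRODUCTION

Robot teams that monitor a region or look for survivors spend both time and energy. With noisy sensors, some cells are settled after a few readings and others need very many. Sending more agents to a difficult area saves time and costs travel. The right number depends on the difficulty of the area, which only the readings can reveal. In this paper, we ask *how close a team can come to the time and travel of the best correct policy designed for the true environment.*

Thaker et al. (2023) modeled this task as a thresholding bandit (Locatelli et al., 2016). They introduced the *economic cost*, which adds movement and sensing costs, and the *priority labeling time*, by which all interesting cells are found. Their algorithm mixes a confidence-bound rule with *label-then-move* search, and they bound both metrics from above. They do not compare these bounds with the optimum, and they leave hard motion constraints to future work. Lin et al. (2025) add motion and battery constraints through integer programming and bound the completion time, again from above only.

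The sharpest results on identifying good arms count samples and ignore travel (Jamieson and Jain, 2018; Aronow et al., 2026). Work on metric movement costs concerns minimax regret (Koren et al., 2017) or Bayesian reward maximization with known priors (Guha and Munagala, 2013). Neither line determines the cost of relocating a team for an unknown instance.

The closest work on relocation is in scheduling. Goko et al. (2022) and Kawase et al. (2025) study $d$ machines with travel or setup times, where the duration of a job is revealed only when it ends. There the best deterministic competitive ratio is $\Theta(\log d/\log\log d)$, for time alone. Benomar et al. (2025) show that noisy progress signals help a scheduler, in a model without travel.

Noisy search provides a signal of this kind. A reliable label needs about $\ln(1/\delta)$ times more readings than a rough look at the cell. We show that one agent, taking rough looks at randomly chosen cells in a single pass, can bracket the workload of a region between $b$ and $b^6$ in suitable units, up to constants. The lower end justifies sending a squad. That squad is large enough to estimate the workload up to a constant in a second pass, and a third pass does the labeling. The regions come from a partition that is cheap to scout and loses only a constant factor for every possible workload.

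The main contributions of this paper, under the model and Assumption 1 of Section 2, are:

1. a three-pass policy that matches the optimal trade-off between time and travel up to a universal constant, on every instance and with a hard speed limit (Theorem 1);
2. a policy whose economic cost is optimal up to a constant, both for the whole search and, simultaneously for all margins $\eta\in[\epsilon,1/8]$, for finding the cells that exceed the threshold by $\eta$ (Theorem 2);
3. a version that ignores travel cost and has a locally minimax priority labeling time, up to a constant (Corollary 1).

## 2. PROBLEM FORMULATION

*Search model:* Let $\mathcal G$ be a set of $n$ cells with a known metric $\ell$. Agent $a\in\{1,\dots,d\}$ starts at its *home* $o_a\in\mathcal G$, and the homes are distinct. A move from $i$ to $i'$ takes time $\ell(i,i')/v$, where $v\in(0,\infty]$ is the speed limit. A sample of the agent's current cell $i$ takes one unit of time and returns an independent Bernoulli variable with unknown mean $\mu_i\in[0,1]$. Two agents may not sample the same cell at once. Agents that travel or wait do not obstruct others.

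A policy controls all agents, sees all samples, and may randomize. It maintains a keep set $\mathcal K(t)$, stops at a time $\tau$, and outputs $\mathcal K=\mathcal K(\tau)$. We write $D$ for the total distance traveled by the team.

*Labeling requirement:* Let $\mathcal S_x=\{i:\mu_i\ge x\}$. A policy is *correct* if, for every $\mu$, it stops almost surely and
$$\mathbb P_\mu[\mathcal S_{\theta+\epsilon}\subseteq\mathcal K\subseteq\mathcal S_{\theta-\epsilon}]\ge1-\delta. \tag{1}$$

**Assumption 1.** (Parameter range). $\theta\in[1/4,3/4]$, $0<\epsilon\le1/16$, and $0<\delta\le\min\{1/(8n),\epsilon,10^{-3}\}$.

The experiments of Thaker et al. (2023) satisfy Assumption 1. Some condition linking $\delta$ to $n$ is unavoidable for our results. On $n$ noisy bits, the benchmark below needs $O(n\ln(1/\delta))$ samples, whereas recovering all the bits takes $\Omega(n\log n)$ (Feige et al., 1994).

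*Performance metrics:* For a sensing cost $\beta>0$, the economic cost and the priority labeling time are
$$E=D+\beta d\,\tau,\qquad L(\pi,\mu)=\inf\{t:\mathbb P_\mu[\mathcal S_{\theta+\epsilon}\not\subseteq\mathcal K(t)]\le\delta\}. \tag{2}$$

*Benchmark:* Let $\mu[i\to x]$ denote $\mu$ with its $i$-th entry replaced by $x$.

**Definition 1.** (Sound policy). Fix $\mu$ and a *margin* $\eta\in[\epsilon,1/8]$. A policy is *$\eta$-sound at $\mu$* if it stops almost surely under $\mu$ and, for every cell $i$,
$$\mathbb P_{\mu[i\to\theta-2\epsilon]}[\tau<\infty,\ i\in\mathcal K]\le\delta,\qquad \mathbb P_{\mu[i\to\theta+\eta]}[\tau<\infty,\ i\notin\mathcal K]\le\delta. \tag{3}$$
A pair $(T,B)$ is *achievable at margin $\eta$* if some such policy has $\mathbb E_\mu\tau\le T$ and $\mathbb E_\mu D\le B$.

Every correct policy is $\epsilon$-sound at every $\mu$. A sound policy may be designed with full knowledge of $\mu$, and only has to notice a change in one cell.

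**Problem 1.** Without knowing $\mu$, match every achievable pair $(T,B)$ up to a constant factor.

**Problem 2.** Without knowing $\mu$ or an achievable pair, match the least economic cost of a sound policy up to a constant factor, at every margin.

## 3. PROPOSED SOLUTION

Throughout, $C$ and $O(\cdot)$ involve universal constants only. Let $\Lambda=\ln(1/\delta)$. Let $H$ be the power of two in $[64\Lambda,128\Lambda)$, and $\lambda_0$ the power of two in $[\ln H,2\ln H)$. Define
$$\Delta_i=|\mu_i-\theta|,\quad s_i=\lceil\log_2(2/\Delta_i)\rceil,\quad j(\eta)=\lceil\log_2(2/\eta)\rceil,\quad J=j(\epsilon),$$
with $s_i=\infty$ if $\Delta_i=0$. Assumption 1 gives $\Lambda>6.9$, $J+1\le2\Lambda$ and $8\le\lambda_0\le H$. The unknown *workloads* at *level* $j\in\{0,\dots,J\}$ are
$$W_i(j)=4^{\min(s_i,j)},\qquad W_Z(j)=\sum_{i\in Z}W_i(j),\qquad x_{Z,j}=4^{-j}W_Z(j)\le n. \tag{4}$$
For an integer time budget $T\ge1$ and a travel budget $B\in[0,\infty]$, let
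$$R=4vT,\qquad U=2^{18}T/\Lambda,\qquad k=\min\{J,\lfloor\log_4U\rfloor\}. \tag{5}$$
Note that $HU=O(T)$.

*Probes:* A probe of a cell at level $j$ and confidence $\lambda$ runs stages $r=0,\dots,j$. Stage $r$ computes the mean $\hat\mu$ of $4\lambda4^r$ fresh samples. If $|\hat\mu-\theta|>2^{-r}$, the probe *exits*, upward or downward according to the sign of $\hat\mu-\theta$. If its last stage is $r$, its value is $Y=4^{r-j}$, and it has used fewer than $6\lambda4^r$ samples. Geometric stages of this kind are standard (Karnin et al., 2013).

Each cell also has one *labeling probe*, with level $J$ and confidence $H$, which may be paused and resumed. A cell enters $\mathcal K$ when its labeling probe exits upward. Level $j$ is *settled* when every labeling probe has exited or finished stage $j$.

**Proposition 1.** (Anytime guarantee). There is an event $\mathcal E$ of probability at least $1-\delta^8$ on which the following hold at all times: $\mathcal K(t)\subseteq\mathcal S_\theta$; the labeling probe of cell $i$ does not go beyond stage $s_i$; and $\mathcal S_{\theta+\eta}\subseteq\mathcal K(t)$ whenever level $j(\eta)$ is settled.

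*Load tests:* Let $g\ge1$ and $1\le h\le H$ be powers of two. The test $(g,h)$ on a set $Z$ at level $j$ selects each cell independently with probability $\min(1,h/g)$. It probes the selected cells at level $j$ and confidence $\max(\lambda_0,h/g)$. It answers *high* if their values sum to at least $\min(g,h)$, and *low* otherwise.

Counting by subsampling at geometric rates goes back at least to Flajolet and Martin (1985). The floor $\lambda_0$ pays for testing an unknown gap at many scales, the iterated-logarithm cost identified by Farrell (1964). It disappears from our final bounds.

**Lemma 1.** (Load tests).

(a) Let $\rho\ge128$. If $x_{Z,j}\le g/\rho$, then $\mathbb P[\text{high}]\le\rho^{-h/2}$. If $x_{Z,j}\ge\rho g$, then $\mathbb P[\text{low}]\le\rho^{-h/2}$.

(b) Any finite family of tests on $Z$ with levels at most $k$ can be run with one visit to each cell, however the visits overlap in time. This takes at most $16H4^k$ samples per cell, and at most $\sum_{\text{tests}}6\cdot4^j\,(h+\lambda_0\min(g,h))$ samples in total.

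*Partition:* Let $M$ be the least weight of a forest connecting every cell to some home. A *piece* $Z$ is an ordered set of cells, and $\operatorname{len}(Z)$ is the length of the path through them in that order. Put
$$c(a,Z)=\min_{i\in Z}\ell(o_a,i)+\operatorname{len}(Z).$$

**Lemma 2.** (One partition for all workloads). There is a procedure that, given $R$, either fails or partitions $\mathcal G$ into pieces of length at most $11R$ with the following properties.

(a) There are $\varphi_{aZ}\ge0$, vanishing when $c(a,Z)>44R$, with $\sum_a\varphi_{aZ}=1$, $\sum_Z\varphi_{aZ}\le4$ and $\sum_{a,Z}\varphi_{aZ}\,c(a,Z)\le35M$.

(b) There are $\omega_a\ge0$ with $\sum_a\omega_a\le7M$ and $c(a,Z)\le2\ell(o_a,i)+\omega_a$ for all $a$, $Z$ and $i\in Z$.

The procedure does not fail if $\mathcal G$ can be covered by $d$ walks of length at most $R$, one from each home.

By (a), sending one agent to each piece is cheap. By (b), an agent that goes to one cell can afford to walk its whole piece.

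*Sweeps:* A *demand* assigns a positive integer $y_Z$ to every piece. With $A=1280$, let $\Phi(y)$ be the minimum of $\sum_{a,Z}c(a,Z)z_{aZ}$ over nonnegative integers satisfying
$$\sum_az_{aZ}=y_Z,\qquad\sum_Zz_{aZ}\le A,\qquad z_{aZ}=0\ \text{ if }c(a,Z)>44R. \tag{6}$$
This is a minimum-cost flow problem. The demand is *affordable* if (6) is feasible and $\Phi(y)\le2^{16}B$.

A *sweep with demand $y$* has $A$ consecutive rounds. Take an optimal $z$, and let each agent $a$ reserve $z_{aZ}$ of its rounds for piece $Z$. For each $Z$, choose a round reserved for it by at least $y_Z/A$ agents. These agents form the *squad* of $Z$, and its other reservations are dropped.

In its round, the squad gathers at the first cell of $Z$. Whenever a member is free, it claims the next unclaimed cell, goes there, and does the sampling prescribed for that cell. This is list scheduling (Graham, 1966). The members then return home.

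**Lemma 3.** (Cost of a sweep). If the sampling takes at most $\kappa$ samples in each cell and at most $\kappa y_Z$ in each piece $Z$, then the sweep takes time $O(T+\kappa)$ and distance at most $3\Phi(y)$.

---

**Algorithm 1** Mission with budgets $(T,B)$

In Steps 1 and 2, $g^*$ is the least $g$ whose test on $(Z,j)$ answers low in that step, or $\infty$ if there is none.

0. **Plan.** Quit if $U<1$, if $M>4B$, or if the procedure of Lemma 2 fails.
1. **Scout.** Sweep with demand $y\equiv1$. For each piece $Z$ and level $j\le k$, run the tests $(g,h)=(2^m,H/m)$ for $m=16,32,64,\dots,H$. Set $b_{Z,j}=\min\{n,(g^*)^{1/4}\}$.
2. **Survey.** Let $y^j_Z=\lceil\max_{j'\le j}b_{Z,j'}4^{j'}/U\rceil$. Let $j_1$ be the largest $j\le k$ with $y^j$ affordable, and quit if there is none. Sweep with demand $y^{j_1}$. For each $Z$ and $j\le j_1$, run the tests $(g,H)$ for all powers of two $1\le g<256\,b_{Z,j}^6$. Set $\hat x_{Z,j}=\min\{n,g^*\}$.
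3. **Label.** Let $\hat y^j_Z=\lceil\hat x_{Z,j}4^j/U\rceil$. Let $j_2$ be the largest $j\le j_1$ with $\hat y^j$ affordable, and quit if there is none. Sweep with demand $\hat y^{j_2}$, advancing each labeling probe until it has exited or finished stage $j_2$. Take no more than $768HU\hat y^{j_2}_Z$ samples in piece $Z$.

---

**Algorithm 2** Search with exchange rate $\gamma\in(0,\infty]$

Run Algorithm 1 with budgets $(T,\gamma T)$ for $T=1,2,4,\dots$, carrying over the labeling probes and using fresh samples for the tests. Stop after the first mission at whose end level $J$ is settled.

---

In the model of Thaker et al. (2023), moves are instantaneous and the agents occupy $d$ distinct cells at every integer time. We take their movement cost to be the sum of the agents' distances, as in their experiments. Each of their policies is then a policy in our model with $v=\infty$. Our algorithms also transfer back.

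**Proposition 2.** (Distinct cells). For $v=\infty$, Algorithms 1 and 2 can be run with the agents in distinct cells at every step, with the same keep sets and stopping time and no more travel.

Propositions 1 and 2 are proved in Appendix A, and Lemmas 1–3 in Appendix B.

## 4. PERFORMANCE ANALYSIS

All statements in this section hold under Assumption 1, for every metric, team, set of homes, speed limit and mean vector $\mu$. Margins range over $[\epsilon,1/8]$.

**Theorem 1.** (Time and travel). Algorithm 1 always takes time at most $CT$ and distance at most $CB$. With probability at least $1-\delta$, it keeps $\mathcal K(t)\subseteq\mathcal S_\theta$ throughout and both of the following hold.

1. For every margin $\eta$ at which $(T,B)$ is achievable, it settles level $j(\eta)$ and ends with $\mathcal S_{\theta+\eta}\subseteq\mathcal K$.
2. For every $B'\le B$ such that $(T,B')$ is achievable at margin $\epsilon$, its distance is at most $CB'$.

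With $B=\infty$, the only budget supplied is the deadline. Statement 2 then says that the mission travels within a constant of the least distance compatible with that deadline.

For Problem 2, define
$$V=\tau+D/\gamma,\qquad V^*_\eta(\mu)=\inf\{\mathbb E_\mu V:\text{ the policy is $\eta$-sound at }\mu\}. \tag{7}$$
For $\gamma=\beta d$ we have $E=\beta d\,V$, and for $\gamma=\infty$ we have $V=\tau$.

**Theorem 2.** (Economic cost). For every $\gamma\in(0,\infty]$, Algorithm 2 is correct and satisfies the following.

1. $\mathbb E_\mu V\le C\,V^*_\epsilon(\mu)$. In particular, for $\gamma=\beta d$, its expected economic cost is at most $C$ times that of every correct policy on the same instance.
2. With probability at least $1-\delta$, simultaneously for all margins $\eta$, it has placed all of $\mathcal S_{\theta+\eta}$ in the keep set before its accumulated cost $V$ exceeds $C\,V^*_\eta(\mu)$.

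A policy that guesses the positions of the interesting cells can have a very small $L$ on one instance. We therefore compare priority labeling times over neighboring instances.

**Corollary 1.** (Priority labeling time). Suppose $\mathcal S_{\theta+\epsilon}\ne\emptyset$, and let $\eta=\min\{1/8,\ \min_{i\in\mathcal S_{\theta+\epsilon}}(\mu_i-\theta)\}$. Algorithm 2 has $L\le C\,V^*_\eta(\mu)$. For $\gamma=\infty$, it also satisfies
$$L(\text{Algorithm 2},\mu)\le C\max_{i\in\mathcal G}L\big(\pi,\mu[i\to\theta+\eta]\big) \tag{8}$$
for every policy $\pi$ whose keep set only grows and, on each instance, stays inside $\mathcal S_{\theta-\epsilon}$ with probability at least $1-\delta$.

Theorem 1 is proved in Appendix C, and the other two results in Appendix D.

These bounds have no logarithmic factor and no additive term for moving the team. They do not contradict the scheduling lower bounds of Section 1, because our policy randomizes and extracts information from unfinished cells. Planning a mission requires a spanning forest, a bipartite matching, a convex quadratic program and $O(J)$ flow problems.

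## 5. ILLUSTRATIVE EXAMPLE

Take two clusters of $d$ cells each, at distance $1$ from each other, with distance $\xi$ between cells of the same cluster. The first cluster contains the homes and has all means equal to $0$. The second has all means equal to $\theta$. Let $v=\infty$.

Label-then-move search, the case $\alpha=0$ of Thaker et al. (2023), labels all homes at the same step. It then sends every agent across, so $E\ge d$. Sending a single agent costs $1+o(1)$ as $\beta,\xi\to0$, so label-then-move loses a factor approaching $d$. For large $\beta$, it is the single-agent plan that loses a factor of order $d$. By Theorem 2, Algorithm 2 with $\gamma=\beta d$ is within a constant of the optimum for every $\beta$, and remains so if the means are changed arbitrarily.

## 6. CONCLUSION & FUTURE WORK

Under Assumption 1, a centrally coordinated team that knows nothing about the means can match, up to a universal constant, both the time and the travel of a sound policy designed for them.

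Three limitations remain. The constants are large and unoptimized, and we report no experiments. Agents in transit do not block one another, so congestion is outside the model. Finally, optimal economic cost and the guarantee (8) use different values of $\gamma$, and we do not claim that one policy attains both.

## Appendix A. PROOFS FOR PROPOSITIONS 1 AND 2

*Proposition 1:* Draw the samples of all labeling probes in advance. Let $\mathcal E$ be the event that $|\hat\mu-\mu_i|<2^{-r}$ for every cell $i$ and stage $r\le J$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $2n(J+1)e^{-8H}\le\delta^8$.

On $\mathcal E$, every exit has the sign of $\mu_i-\theta$. At stage $r=s_i$ we have $|\hat\mu-\theta|>\Delta_i-2^{-r}\ge2^{-r}$, so the probe exits by that stage. Finally, $i\in\mathcal S_{\theta+\eta}$ implies $s_i\le j(\eta)$. ∎

*Proposition 2:* We use the lazy-server argument (Manasse et al., 1990). Run the algorithm with virtual agents. For $v=\infty$ all its events occur at integer times. Let $Q_t$ be the virtual positions during step $t$, and $P_t$ the real ones, with $P_0=Q_0$ the homes. Let $w(P,Q)$ be the minimum cost of a perfect matching between two configurations.

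Among the optimal matchings of $P_{t-1}$ and $Q_t$, take one with the most pairs of length zero. A real agent standing on a cell of $Q_t$ is then matched within that cell. Otherwise, exchanging partners would add a pair of length zero at no extra cost, by the triangle inequality.

For each cell of $Q_t$ without a real agent, move there the partner of one virtual agent in that cell. The real positions remain distinct and cover $Q_t$, so all required samples are obtained. Other samples are discarded. The distance moved is at most
$$w(P_{t-1},Q_t)-w(P_t,Q_t)\le w(Q_{t-1},Q_t)+w(P_{t-1},Q_{t-1})-w(P_t,Q_t).$$
Summing over $t$ proves the claim. ∎

## Appendix B. PROOFS FOR LEMMAS 1–3

### B.1 Proof for Lemma 1

*A single probe:* Fix a level $j$ and a confidence $\lambda\ge\lambda_0$. Let $Y_i$ be the value of the probe of cell $i$, and put $u_i=4^{-j}W_i(j)\le1$.

If $Y_i<u_i/16$, the probe exited at a stage $r\le s_i-3$. At such a stage $\Delta_i<2^{-r-1}$, so an exit requires $|\hat\mu-\mu_i|>2^{-r-1}$. This has probability at most $2e^{-2\lambda}$. Since $2(J+1)\le H\le e^\lambda$,
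$$\mathbb P[Y_i<u_i/16]\le e^{-\lambda}. \tag{B.1}$$

If $Y_i=4^mu_i$ with $m\ge1$, then $s_i<j$ and the probe did not exit at stage $s_i+m-1$. This requires a deviation of at least $2^{-s_i}$ toward $\theta$, which has probability at most $\exp(-2\lambda4^m)$. As $\sum_{m\ge1}4^m\exp(-\lambda4^m)\le1$, we obtain
$$\mathbb EY_i\le2u_i,\qquad\mathbb E\big[Y_i\mathbf 1\{Y_i>\rho u_i/2\}\big]\le u_ie^{-\lambda\rho/2}. \tag{B.2}$$

Write $x=x_{Z,j}=\sum_{i\in Z}u_i$, and let $X$ be the sum of the values of the selected cells. We repeatedly use Markov's inequality and the bound $e^{\zeta y}\le1+ye^\zeta$ for $y\in[0,1]$ and $\zeta\ge0$.

*Part (a) for $g>h$:* Cells are selected with probability $q=h/g$, and the answer is high when $X\ge h$.

Suppose $x\le g/\rho$, and take $e^\zeta=\rho/2$. By (B.2), $\mathbb Ee^{\zeta X}\le\exp(2qxe^\zeta)\le e^h$. Hence $\mathbb P[X\ge h]\le(2e/\rho)^h$.

Suppose $x\ge\rho g$. By (B.1) and $1-e^{-u}\ge u/2$ on $[0,1]$,
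$$\mathbb Ee^{-16X}\le\prod_i(1-qu_i/4)\le e^{-\rho h/4}.$$
Hence $\mathbb P[X<h]\le e^{16h-\rho h/4}\le e^{-\rho h/8}$.

*Part (a) for $g\le h$:* All cells are selected, $\lambda g\ge h$, and the answer is high when $X\ge g$.

Suppose $x\le g/\rho$, and let $X'=\sum_iY_i\mathbf 1\{Y_i>\rho u_i/2\}$. Then $X\le g/2+X'$. By (B.2), $\mathbb E\exp(\lambda\rho X'/2)\le\prod_i(1+u_i)\le e^x$. Hence
$$\mathbb P[X\ge g]\le e^{x-\lambda\rho g/4}\le e^{-\lambda\rho g/8}\le e^{-\rho h/8}.$$

Suppose $x\ge\rho g$, and let $X''=\sum_iu_i\mathbf 1\{Y_i<u_i/16\}$. By (B.1), $\mathbb Ee^{\lambda X''}\le e^x$. If $X<g$, then $x-X''<16g\le x/2$. Hence
$$\mathbb P[X<g]\le e^{x-\lambda x/2}\le e^{-\lambda x/4}\le e^{-\rho h/4}.$$

For $\rho\ge128$, all four bounds are at most $\rho^{-h/2}$.

*Part (b):* Tests with the same level and confidence share one probe per cell. This does not change the law of any single test. Confidences are powers of two not exceeding $H$, so a cell receives at most $6\cdot2H\sum_{j\le k}4^j\le16H4^k$ samples.

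Each test keeps a counter. Before stage $r$ of a probe is performed, the contribution of that cell is raised to $4^{r-j}$ in every open test that selected the cell and uses this probe. A test closes and answers high as soon as its counter reaches $\min(g,h)$. The stage is performed only if one of these tests is still open. Tests that are open at the end answer low. A counter never exceeds $X$, and it ends at $X$ if the test stays open. The answers are therefore those defined in Section 3.

Charge each probe to a test that remained open after the update for its last performed stage $r$. The probe used at most $6\lambda4^j\cdot4^{r-j}$ samples. For a given test, the charged quantities $4^{r-j}$ sum to less than $\min(g,h)$, because all of them were in its counter after the latest of these updates. Finally, $\lambda\min(g,h)\le h+\lambda_0\min(g,h)$. ∎

### B.2 Proof for Lemma 2

*Step 1: short routes.* This step adapts the cut-and-match method of Even et al. (2004). Take a forest of weight $M$ with one home in each tree, and fail if it has an edge longer than $R$. Traverse each tree by a closed walk from its home that uses every edge twice. Starting from the end of each walk, cut off segments of length in $[2R,3R)$ until the remaining initial part is shorter than $2R$. Match the segments to distinct agents, each having its home within $R$ of a cell of its segment, and fail if this is impossible. For $R=\infty$ there are no segments.

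Suppose that covering walks of length at most $R$ exist. Every cell is then within $R$ of a home, so a forest edge longer than $R$ could be replaced by a shorter one. It remains to check Hall's condition. Any $s$ segments contain distinct edges of total weight at least $sR$. Delete these edges, and add every covering walk that visits a cell of these segments. Every cell is still connected to a home. By minimality of $M$, at least $s$ walks were added, and each starts within $R$ of one of the segments. So the procedure does not fail.

Each agent's route follows its initial part, returns home, goes to the start of its segment if it has one, and follows that segment. A segment accounts for at most $7R$ of length. Thus each route has length at most $11R$, and the total is at most $\frac72\cdot2M=7M$. Shortcut the routes so that each cell occurs exactly once overall, with $o_a$ first on route $a$. Let $m_i$ be the distance from cell $i$ to its successor, with $m_i=0$ at the end of a route. Then $\sum_im_i\le7M$.

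*Step 2: a local length scale.* Choose $\psi_{ai}\ge0$ with $\sum_a\psi_{ai}=m_i$ to minimize
$$\tfrac12\sum_a\omega_a^2+\sum_{a,i}\psi_{ai}\,\ell(o_a,i),\qquad\text{where }\omega_a=\sum_i\psi_{ai}.$$
Then $\sum_a\omega_a\le7M$. Define the 1-Lipschitz function $p_i=\min_a\{\omega_a+\ell(o_a,i)\}$. The derivative of the objective in $\psi_{ai}$ is $\omega_a+\ell(o_a,i)$, so optimality gives
$$\psi_{ai}>0\ \Longrightarrow\ p_i=\omega_a+\ell(o_a,i). \tag{B.3}$$
This is a weighted Voronoi rule, similar to those used for equitable partitions (Pavone et al., 2011). Here it sets the lengths of the pieces.

*Step 3: cutting.* Split each route into consecutive pieces. A piece $Z$ that begins at cell $z$ is extended until $m(Z):=\sum_{i\in Z}m_i$ exceeds $p_z/2$, in which case it is *full*, or until the route ends. Since $\operatorname{len}(Z)$ omits the last term of $m(Z)$, we have $\operatorname{len}(Z)\le p_z/2$. By the Lipschitz property, every $i\in Z$ satisfies
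$$\operatorname{len}(Z)\le p_z/2\le p_i\le3p_z/2.$$
Hence $c(a,Z)\le\ell(o_a,i)+p_i\le2\ell(o_a,i)+\omega_a$, which proves (b).

For a full piece, set $\varphi_{aZ}=\sum_{i\in Z}\psi_{ai}/m(Z)$. If this is positive, then (B.3) and $p_i<3m(Z)$ give $\omega_a<3m(Z)$ and $c(a,Z)\le4m(Z)\le44R$. An agent with $\omega_a>0$ therefore receives a total of at most $3\sum_i\psi_{ai}/\omega_a=3$ from full pieces, and the other agents receive nothing. The full pieces cost at most $4\sum_im_i\le28M$.

Each route has at most one piece that is not full. Assign it entirely to the route's own agent, for which $c(a,Z)$ is at most the length of the route. This adds at most $1$ per agent and $7M$ to the cost, proving (a). ∎

### B.3 Proof for Lemma 3

A squad member travels at most $c(a,Z)$ to the piece and at most $c(a,Z)$ back. It visits its claimed cells in order, so it travels at most $\operatorname{len}(Z)$ inside the piece. The total distance is at most $3\Phi(y)$.

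Gathering and returning each take time at most $176T$. Let the squad have $y'\ge y_Z/A$ members, and let its last claim occur at time $t_0$ after gathering. Until then every member is moving or sampling, so $y't_0\le y'\operatorname{len}(Z)/v+\kappa y_Z$. The piece is finished by
$$t_0+\operatorname{len}(Z)/v+\kappa\le88T+(A+1)\kappa.$$
Each cell is claimed once, so no two agents sample it together. There are $A$ rounds. ∎

## Appendix C. PROOF FOR THEOREM 1

We first extract a fractional assignment of agents to cells from an arbitrary sound policy. The change of measure is standard (Mannor and Tsitsiklis, 2004).

**Lemma 4.** Let $(T,B')$ be achievable at margin $\eta$. Then:

(a) $M\le4B'$, and $\mathcal G$ is covered by walks of length at most $R$, one from each home.

(b) $W_i(j(\eta))\le U$ for every cell $i$.

(c) Every demand with $y_Z\le256\,(1+W_Z(j(\eta))/U)$ for all $Z$ is feasible in (6) and has $\Phi(y)\le2^{16}B'$.

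*Proof.* Fix a sound policy achieving $(T,B')$. Let $N_{ai}$ be the number of samples of cell $i$ taken by agent $a$, and put
$$N_i=\sum_aN_{ai},\qquad w_i=\frac{\Lambda}{400(\Delta_i+\eta)^2}.$$

Fix an integer $m\ge0$. Let $F$ be either $\{\tau<\infty,N_i\le m,i\in\mathcal K\}$ or $\{\tau<\infty,N_i\le m,i\notin\mathcal K\}$. By (3), $F$ has probability at most $\delta$ when $\mu_i$ is replaced by the corresponding $\mu'\in\{\theta-2\epsilon,\theta+\eta\}\subseteq[1/8,7/8]$. The event $F$ depends on the samples of cell $i$ only through the first $m$. Applying Cauchy–Schwarz to their likelihood ratio gives
$$\mathbb P_\mu[F]^2\le\delta\Big(1+\frac{(\mu_i-\mu')^2}{\mu'(1-\mu')}\Big)^m\le\delta\,e^{40m(\Delta_i+\eta)^2}.$$
With $m=\lfloor w_i\rfloor$, this yields $\mathbb P_\mu[N_i\le w_i]\le2\delta^{0.45}\le1/4$. With $m=0$, the event $F$ has the same probability under both means, so $\mathbb P_\mu[N_i=0]\le2\delta$.

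By Markov's inequality and $2n\delta\le1/4$, with probability at least $1/4$ we have $\tau\le4T$, $D\le4B'$, and every cell sampled. The trajectories on one such outcome prove (a).

With probability at least $1/2$, both $\tau\le4T$ and $N_i>w_i$ hold. Since $N_i\le\tau$, this forces $w_i\le4T$. From $2^{s_i}\le4/\Delta_i$ and $2^{j(\eta)}\le4/\eta$ we get $W_i(j(\eta))\le64/(\Delta_i+\eta)^2$. Therefore
$$W_i(j(\eta))/U\le w_i/(8T)\le1, \tag{C.1}$$
which proves (b).

For (c), put $f_{ai}=\mathbb E_\mu[N_{ai}\mathbf 1\{\tau\le4T\}]/(4T)$. Then
$$\sum_if_{ai}\le1,\qquad\sum_af_{ai}\ge\frac{w_i}{8T},\qquad\sum_{a,i}f_{ai}\,\ell(o_a,i)\le B'.$$
The last inequality holds because, on $\{\tau\le4T\}$, an agent takes at most $4T$ samples, each no farther from its home than the total distance it travels. Also, $f_{ai}>0$ implies $\ell(o_a,i)\le R$, and hence $c(a,Z)\le12R$ for the piece containing $i$.

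By (a), the partition of Lemma 2 exists. Consider $z_{aZ}=256\,(\varphi_{aZ}+\sum_{i\in Z}f_{ai})$. By (C.1), it supplies at least $y_Z$ to each piece. It uses only permitted pairs and at most $256\cdot5=A$ units of each agent. By Lemma 2, its cost is at most
$$256\,(35M+2B'+7M)\le2^{16}B'.$$
Scale it down to meet the demands exactly. A flow problem with integer demands and capacities has an integer optimum, which proves (c). ∎

*Bounding time and distance on every outcome:* The scouting demand is affordable by Lemma 2(a), integrality and $M\le4B$. The other two demands are affordable by construction. By Lemma 3, it suffices to show that each sweep admits $\kappa=O(HU)=O(T)$. For the labeling sweep this follows from its sample cap and $4^{j_2}\le U$. For the other two, Lemma 1(b) gives the bound per cell, so we only need the totals per piece.

In the scout, $\sum_mH/m\le H$. The tests with $2^m\le\sqrt H$ have $\sum2^m\le2\sqrt H$, and the remaining tests have $\sum H/m\le4H/\log_2H$. Since $\lambda_0<2\ln H$,
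$$\sum_m\big(h+\lambda_0\min(g,h)\big)\le H+\lambda_0\Big(2\sqrt H+\frac{4H}{\log_2H}\Big)=O(H).$$
Summing over $j\le k$ gives $O(HU)$ samples per piece.

In the survey, fix $(Z,j)$ and write $b=b_{Z,j}\ge1$. There are at most $9+6\log_2b=O(b^{1/6})$ tests. For each of them,
$$\lambda_0\min(g,H)\le\lambda_0\,(256b^6)^{1/12}H^{11/12}=O(H\sqrt b).$$
Level $j$ therefore uses $O(H4^jb^{2/3})$ samples. Summing over levels,
$$\sum_{j\le j_1}H4^jb_{Z,j}^{2/3}=HU\sum_{j\le j_1}\Big(\frac{4^j}U\Big)^{1/3}\Big(\frac{b_{Z,j}4^j}U\Big)^{2/3}=O\big(HU\,y_Z^{j_1}\big).$$
This proves the bounds $CT$ and $CB$.

*Accuracy of the estimates:* Call the mission *valid* if none of its tests makes an error described in Lemma 1(a), with $\rho=\sqrt g$ in the scout and $\rho=128$ in the survey. Conditionally on the history before its sweep, each test errs with probability at most $2^{-H/4}\le\delta^{11}$. The number of tests is at most
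$$n\,(J+1)\,(\log_2H+9+6\log_2n)\le\delta^{-3}.$$
So the mission is valid with probability at least $1-\delta^8$, whatever preceded it.

Consider a valid mission, fix $(Z,j)$, and drop these subscripts. In the scout, a high answer implies $x>\sqrt g$, and a low answer implies $x<g^{3/2}$. The last test answers low because $x\le n\le2^{H/2}$. Either $g^*=2^{16}$, or the preceding test, with threshold $\sqrt{g^*}$, answered high. Hence
$$b\le\max\{16,x\},\qquad x\le b^6. \tag{C.2}$$
In the survey, the largest threshold is at least $128b^6\ge128x$, so its test answers low. Either $g^*=1$, or the test with threshold $g^*/2$ answered high. Hence
$$\hat x\le\max\{1,256x\},\qquad x\le128\hat x. \tag{C.3}$$
Since $4^j\le U$ and $W_Z(j)$ is nondecreasing in $j$, we conclude that
$$y^j_Z\le17+W_Z(j)/U,\qquad\hat y^j_Z\le2+256\,W_Z(j)/U. \tag{C.4}$$

*Statement 1:* Assume that the mission is valid and $\mathcal E$ holds. This has probability at least $1-2\delta^8$. Let $(T,B)$ be achievable at margin $\eta$. By Lemma 4(a,b), the mission passes Step 0.

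Put $j^*=\min\{j(\eta),k\}$. By (C.4) and Lemma 4(c), $y^{j^*}$ is affordable, so $j_1\ge j^*$. Then $\hat y^{j^*}$ is defined and affordable for the same reason, so $j_2\ge j^*$. By Proposition 1 and (C.3), the labeling probes in $Z$ need fewer than
$$6H\,W_Z(j_2)\le768H\,\hat x_{Z,j_2}4^{j_2}\le768HU\,\hat y_Z^{j_2}$$
samples. The cap is thus not reached, and level $j_2$ is settled.

By Lemma 4(b), $\min\{s_i,j(\eta)\}\le j^*\le j_2$ for every cell. So every labeling probe has exited or finished stage $j(\eta)$. Proposition 1 gives the claims about $\mathcal K$.

*Statement 2:* On the same event, (C.4) and $j_2\le j_1\le J$ show that all three demands used satisfy the hypothesis of Lemma 4(c) with $\eta=\epsilon$. Each has $\Phi\le2^{16}B'$, and Lemma 3 bounds the distance by $9\cdot2^{16}B'$. ∎

## Appendix D. PROOFS FOR THEOREM 2 AND COROLLARY 1

By Theorem 1, the missions up to budget $T$ have total cost $V=O(T)$ on every outcome. Resuming a labeling probe only reduces the number of samples needed, so Appendix C applies to every mission, with the single event $\mathcal E$.

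Each $V^*_\eta$ is finite, since the team can simply complete every labeling probe. It is at least $3/4$, since a sound policy takes a sample with at least that probability. Let $T_\eta$ be the least element of $\{1,2,4,\dots\}$ exceeding $V^*_\eta$. Then $T_\eta\le2V^*_\eta$, and $(T,\gamma T)$ is achievable at margin $\eta$ for every $T\ge T_\eta$.

*Termination and correctness:* Consider a mission with $T\ge\max\{T_\epsilon,\Lambda n4^J\}$. It passes Step 0 by Lemma 4, and it has $U\ge n4^J$ and $k=J$. All estimates are at most $n$, so all demands equal $1$ and are affordable. Thus $j_2=J$. Labeling needs fewer than $6Hn4^J$ samples, which is below the cap. This mission therefore settles level $J$ on every outcome. Since $\Lambda n4^J\le16\delta^{-4}$, we always have
$$V=O(V^*_\epsilon+\delta^{-4}). \tag{D.1}$$
Correctness follows from Proposition 1.

*Statement 2:* For each level $j$ of the form $j(\eta)$, let $T^{(j)}$ be the least $T_\eta$ among margins with $j(\eta)=j$. With probability at least $1-(J+2)\delta^8\ge1-\delta^6$, the event $\mathcal E$ holds and each mission with budget $T^{(j)}$, if run, is valid. By Appendix C, level $j$ is then settled by the end of that mission. This is also true if the search has already stopped. Hence, for every $\eta$, level $j(\eta)$ is settled at cost $O(T_\eta)=O(V^*_\eta)$, and Proposition 1 applies.

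*Statement 1:* On the event just described, level $J$ is settled and the search stops with $V=O(V^*_\epsilon)$. By (D.1), the complement contributes $O(\delta^6V^*_\epsilon+\delta^2)=O(V^*_\epsilon)$ to the expectation. ∎

*Corollary 1:* The choice of $\eta$ gives $\mathcal S_{\theta+\epsilon}=\mathcal S_{\theta+\eta}$. Elapsed time never exceeds accumulated cost, so Theorem 2(2) gives $L\le CV^*_\eta(\mu)$.

Now let $\gamma=\infty$, and let $t$ exceed the maximum in (8). Stop $\pi$ at time $t$ and output its keep set. The first inequality in (3) holds because this set lies in $\mathcal S_{\theta-\epsilon}$ with probability at least $1-\delta$. The second holds by the choice of $t$, because the keep set only grows. The stopped policy is thus $\eta$-sound at $\mu$, and $V^*_\eta(\mu)\le t$. Letting $t$ decrease to the maximum proves (8). ∎
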